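\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\m}{{\mathbf m}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bn}{{\boldsymbol \nu}}
\newcommand{\bt}{{\boldsymbol \tau}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\GD}{\partial\Omega_D}
\newcommand{\GN}{\partial\Omega_N}
\newcommand{\cD}{\overline{\partial\Omega_D}}
\newcommand{\HD}{\mathrm{H}^1_D(\Omega)}

\begin{document}

\title{Neumann boundary stabilization of the wave equation\\
by rotated multipliers: a proof without elliptic regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Cornilleau, Loh\'eac and Osses on
exponential and rational energy decay for the wave equation with a monotone
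Neumann feedback built on a rotated multiplier. We keep their growth
conditions on the feedback and their sign conditions on the multiplier,
including the one along the Dirichlet--Neumann interface. The boundary and
the interface need only be of class $\mathcal C^2$. The required Rellich
inequality is obtained by transporting a smooth function along the flow of the
multiplier. No singular function and no elliptic regularity theorem is used.
\end{abstract}

\section*{Introduction}

Let $\Omega\subset\R^n$ be a bounded domain whose boundary is divided into a
fixed part $\GD$ and an active part $\GN$. Given a vector field $\m$ and a
non-decreasing function $g$ vanishing at $0$, consider the system
$$
(S)\quad\left\{
\begin{array}{ll}
u''-\Delta u=0 & \text{in }\Omega\times\R_+^*,\\
u=0 & \text{on }\GD\times\R_+^*,\\
\partial_\nu u=-\m\cdot\bn\;g(u') & \text{on }\GN\times\R_+^*,\\
u(0)=u_0,\quad u'(0)=u_1 & \text{in }\Omega,
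\end{array}\right.
$$
where primes are time derivatives and $\bn$ is the outward unit normal. With
$d\sigma_m=\m\cdot\bn\,d\sigma$, the energy of a strong solution and its
derivative are
\begin{equation}\label{E}
E(t)=\frac12\int_\Omega\bigl(|u'|^2+|\nabla u|^2\bigr)\,d\x,\qquad
E'(t)=-\int_{\GN}u'g(u')\,d\sigma_m .
\end{equation}
So the system is dissipative if $\m\cdot\bn\ge0$ on $\GN$. Decay rates are
found by multiplying the equation by $\m\cdot\nabla u$. The obstacle is that
$u$ need not be in $\mathrm H^2$ near the interface
$\Gamma=\cD\cap\overline{\GN}$, so that the usual integrations by parts are
not justified.

For $\m=\x-\x_0$ and $n\le3$, Komornik and Zuazua \cite{KZ} dealt with this
through Grisvard's study of the singularities \cite{Gr}. Cornilleau, Loh\'eac
and Osses \cite{CLO} treated the rotated multipliers of \cite{Os} in every
dimension $n\ge2$, under a sign condition on $\m$ along $\Gamma$. We prove
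their decay theorems under the same condition, using only the variational
formulation of the boundary condition.

\section{Notations and main results}

Throughout, $\Omega\subset\R^n$, $n\ge2$, is bounded, open and connected, and
$(\GD,\GN)$ is a partition of $\partial\Omega$ with
$\mathcal H^{n-1}(\GD)>0$. We suppose that
\begin{equation}\label{G}
\left|\begin{array}{l}
\partial\Omega\text{ is of class }\mathcal C^2,\\
\Gamma\text{ is empty, or is a $\mathcal C^2$-submanifold of dimension }n-2\\
\text{having locally $\GD$ on one side and $\GN$ on the other.}
\end{array}\right.
\end{equation}
On $\Gamma$, let $\bt$ be the unit vector which is tangent to
$\partial\Omega$, normal to $\Gamma$, and directed towards $\GD$. The
multiplier is
$$\m(\x)=(dI+A)(\x-\x_0),$$
where $\x_0\in\R^n$, $A$ is a real skew-symmetric matrix, $d>0$ and
$d^2+\|A\|^2=1$. Hence $d\le1$, and $|\m|\le R$ on $\overline\Omega$ with
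$R=\max_{\overline\Omega}|\x-\x_0|$. The sign conditions are
\begin{gather}
\m\cdot\bn\ge0\ \text{ on }\GN,\qquad \m\cdot\bn\le0\ \text{ on }\GD,\label{S1}\\
\m\cdot\bt\le0\ \text{ on }\Gamma.\label{S2}
\end{gather}
By continuity, \eqref{S1} gives $\m\cdot\bn=0$ on $\Gamma$. The feedback
$g:\R\to\R$ satisfies, for some $k,K>0$ and $p\ge1$,
\begin{equation}\label{F}
g\text{ is non-decreasing},\qquad k\min\{|r|,|r|^p\}\le|g(r)|\le K|r| .
\end{equation}
If these bounds hold for almost every $r$, then by monotonicity they hold for
every $r$, and for every value between $g(r-)$ and $g(r+)$. When $g$ has
jumps, $g(u')$ stands as usual for a measurable selection of such values.

Let $\HD$ be the space of functions of $\mathrm H^1(\Omega)$ whose trace
vanishes on $\GD$, and let $\|\cdot\|_2$ be the norm of $\mathrm L^2(\Omega)$.
The Poincar\'e and trace inequalities give $P=P(\Omega,\GD)$ such that
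\begin{equation}\label{P}
\|v\|_2^2+\int_{\partial\Omega}v^2\,d\sigma\le P^2\|\nabla v\|_2^2
\qquad\text{for all }v\in\HD .
\end{equation}
For $u\in\HD$ with $\Delta u\in\mathrm L^2(\Omega)$ and for
$h\in\mathrm L^2(\GN)$, the condition $\partial_\nu u=-\m\cdot\bn\,h$ on $\GN$
means that
\begin{equation}\label{V}
\int_\Omega\nabla u\cdot\nabla v\,d\x
=-\int_\Omega\Delta u\;v\,d\x-\int_{\GN}h\,v\,d\sigma_m
\qquad\text{for all }v\in\HD .
\end{equation}

Solutions are defined as in \cite{CLO}, by the standard theory of maximal
monotone operators \cite{Br,Ko}. Problem $(S)$ generates a semigroup of
contractions on $\mathrm H=\HD\times\mathrm L^2(\Omega)$, normed by
$(\|\nabla u_0\|_2^2+\|u_1\|_2^2)^{1/2}$. The set $\mathcal D$ of pairs
$(u_0,u_1)\in\HD^2$ with $\Delta u_0\in\mathrm L^2(\Omega)$ and
$\partial_\nu u_0=-\m\cdot\bn\,g(u_1)$ on $\GN$ is dense and invariant. Data
in $\mathcal D$ give \emph{strong solutions}. For these, $t\mapsto(u,u')$ is
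Lipschitz in $\mathrm H$ with constant at most
$\|(u_1,\Delta u_0)\|_{\mathrm H}$, and both $u''=\Delta u$ and \eqref{E}
hold for almost every $t$.

When $\Gamma\ne\emptyset$, the earlier proofs of decay known to us rest on a
splitting of $u$ into a regular and a singular part. In higher dimension this
is due to Moussaoui \cite{Mo} and to Bey, Loh\'eac and Moussaoui \cite{BLM}.
In \cite{CLO,CL} a tube around $\Gamma$ is removed, and the splitting is used
to compute the limit of the flux through it. The outcome is a Rellich identity
with an additional term $\int_\Gamma\m\cdot\bt\,|\zeta|^2$, where $\zeta$ is
proportional to the singular coefficient. The recent paper \cite{YGSZ} relies
on the same identity. Condition \eqref{S2} then serves to discard the
additional term. We do not compute this term, and we do not reprove the
identity: the next two theorems need only an inequality.

\subsection*{Exponential decay}

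\begin{theorem}\label{T1}
Assume \eqref{G}, \eqref{S1}, \eqref{S2}, and \eqref{F} with $p=1$. There is
$C>0$, depending only on $\Omega,\GD,R,k,K$, such that for all initial data in
$\mathrm H$,
$$\forall t\ge0,\qquad E(t)\le E(0)\exp\Bigl(1-\frac dC\,t\Bigr).$$
\end{theorem}

\subsection*{Rational decay}

\begin{theorem}\label{T2}
Assume \eqref{G}, \eqref{S1}, \eqref{S2}, and \eqref{F} with $p>1$. There is
$C>0$, depending only on $\Omega,\GD,R,k,K,p$, such that for all initial data
in $\mathrm H$,
$$\forall t>0,\qquad
E(t)\le C\,\bigl(1+E(0)\bigr)\,d^{-\frac{p+1}{p-1}}\;t^{-\frac2{p-1}} .$$
\end{theorem}

\begin{remark}
These are Theorems 1 and 2 of \cite{CLO}, where $\mathcal C^3$ regularity is
assumed near $\Gamma$ and the estimates are stated for $t>T/d$. In the arXiv
text of the second theorem, the minus sign of the exponent is missing, and no
dependence of the constant on $d$ is indicated. Section~\ref{ann} shows that
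some dependence on $d$ is unavoidable. The extension to plane curvilinear
polygons \cite[Remark 2]{CLO} is proved in Section~\ref{poly}.
\end{remark}

Our argument is a form of one-sided inner variation. Ognibene and Velichkov
\cite[Section 3]{OV} use such variations to get Pohozaev inequalities for
minimizers under a Dirichlet condition. Translations which preserve the
Dirichlet constraint appear in Savar\'e's work on the regularity of mixed
problems \cite{Sa}. A Pohozaev inequality for a mixed problem is also obtained
in \cite{FNO}, by approximating the domain. The additional difficulty here is
that the flow of $\m$ crosses $\GN$, where no trace of $\nabla u$ is given. We
get around it by transporting a smooth approximation of $u$, during a time
which does not depend on the approximation.

Section 2 establishes the Rellich inequality. Section 3 deduces both theorems
by the classical perturbed energy method of \cite{KZ,Zu}. Section 4 contains
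two complements.

\section{Rellich inequality}

Conditions \eqref{G}, \eqref{S1} and \eqref{S2} are assumed in this section.

\subsection{Smooth functions}

If $w\in\mathcal C^\infty(\R^n)$, then $\nabla w\cdot A\nabla w=0$ and
$\operatorname{div}\m=nd$ give
$$2\,\nabla w\cdot\nabla(\m\cdot\nabla w)
=\operatorname{div}\bigl(|\nabla w|^2\,\m\bigr)-d(n-2)|\nabla w|^2 .$$
If moreover $w$ vanishes near $\cD$, integration yields the classical Rellich
relation in the form
\begin{equation}\label{RR}
2\int_\Omega\nabla w\cdot\nabla(\m\cdot\nabla w)\,d\x
=\int_{\GN}|\nabla w|^2\,d\sigma_m-d(n-2)\|\nabla w\|_2^2 .
\end{equation}

\subsection{The flow of the multiplier}

Let $\phi_s(\x)=\x_0+e^{s(dI+A)}(\x-\x_0)$ be the flow of $\m$. We write
$r^\pm=\max\{\pm r,0\}$.

By \eqref{G}, each $\ba\in\cD$ has a neighborhood $W$ with $\mathcal C^{1,1}$
coordinates $(\xi,z,\rho)\in\R^{n-2}\times\R\times\R$, ranging over an open
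cube centered at $0$, in which $\Omega\cap W=\{\rho<0\}$ and
$$\cD\cap W=\{\rho=0,\ z\ge0\}\ \text{ if }\ba\in\Gamma,\qquad
\cD\cap W=\{\rho=0\}\ \text{ if }\ba\notin\Gamma .$$

The first lemma is an invariance property in the spirit of Nagumo \cite{Na}.
It is the only place where \eqref{S2} is used.

\begin{lemma}\label{L1}
There is $s_0>0$ such that the compact set
$\Sigma=\bigcup_{0\le s\le s_0}\phi_{-s}(\cD)$ satisfies
$\Sigma\cap\overline\Omega=\cD$.
\end{lemma}

\begin{proof}
Take a chart at $\ba\in\Gamma$. On $\cD$, the vector $\nabla\rho$ is a
positive multiple of $\bn$, so $\m\cdot\nabla\rho\le0$. On $\Gamma$ we have
$\nabla z=c\,\bt+c'\bn$ with $c>0$, so $\m\cdot\nabla z\le0$. Both
$\m\cdot\nabla\rho$ and $\m\cdot\nabla z$ are Lipschitz. Comparing with their
values at $(\xi,z^+,0)$ and $(\xi,0,0)$ respectively, we find $L>0$ such that
\begin{equation}\label{Lip}
\m\cdot\nabla\rho\le L\,(|\rho|+z^-),\qquad
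\m\cdot\nabla z\le L\,(|\rho|+|z|)\qquad\text{in }W .
\end{equation}
If $\ba\notin\Gamma$, we replace $z$ in this proof by the constant $1$. Then
\eqref{Lip} and $\cD\cap W=\{\rho=0,\ z\ge0\}$ still hold.

By compactness we can choose finitely many charts, a common $L$, and
$s_0\in(0,1/(4L)]$ such that each arc $(\phi_{-s}(\x))_{0\le s\le s_0}$ with
$\x\in\cD$ lies in one chart. Along such an arc, put $\psi=z+4Ls\rho$, so that
$|z-\psi|\le|\rho|$. With dots for derivatives in $s$, \eqref{Lip} gives
\begin{align*}
\dot\rho&\ge-L\,(2|\rho|+\psi^-),\qquad \dot z\ge-L\,(2|\rho|+|\psi|),\\
\dot\psi&=\dot z+4Ls\dot\rho+4L\rho\ge-2L\,(2|\rho|+|\psi|)+4L\rho
=-8L\rho^--2L|\psi| .
\end{align*}
Use the bound on $\dot\rho$ where $\rho<0$, and the bound on $\dot\psi$ where
$\psi<0$. The Lipschitz function $q=\rho^-+\psi^-$ then satisfies
$\dot q\le10Lq$ almost everywhere. Since $q(0)=0$, Gronwall's lemma gives
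$q\equiv0$, that is, $\rho\ge0$ and $\psi\ge0$ along the arc. At a point of
the arc lying in $\overline\Omega$ we also have $\rho\le0$. Hence $\rho=0$ and
$z=\psi\ge0$, and the point belongs to $\cD$.
\end{proof}

The second lemma is a variant of a classical density result \cite{Do}.

\begin{lemma}\label{L2}
The restrictions to $\Omega$ of the functions of
$\mathcal C_c^\infty(\R^n\setminus\Sigma)$ are dense in $\HD$.
\end{lemma}

\begin{proof}
Let $X\subset\HD$ be their closure. By Lemma~\ref{L1}, $X$ contains
$\mathcal C_c^\infty(\Omega)$, hence $\mathrm H^1_0(\Omega)$. It also contains
every $v\in\mathrm H^1(\Omega)$ which vanishes near $\cD$. Indeed, the support
of $v$ in $\overline\Omega$ misses $\Sigma$ by Lemma~\ref{L1}, and we may
multiply smooth approximations of $v$ by a fixed function of
$\mathcal C_c^\infty(\R^n\setminus\Sigma)$ equal to $1$ on this support.

By a partition of unity, it remains to consider $v\in\HD$ compactly supported
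in a chart $W$. If $\ba\notin\Gamma$, then $v\in\mathrm H^1_0(\Omega)$. If
$\ba\in\Gamma$, then $v$ is the limit in $\mathrm H^1(\Omega)$, as
$\varepsilon\downarrow0$, of $v_\varepsilon=v(\xi,z+2\varepsilon,\rho)$, whose
trace vanishes for $z>-2\varepsilon$. Let $\chi(z)$ be smooth, equal to $0$
for $z\le-2\varepsilon$ and to $1$ for $z\ge-\varepsilon$. Then
$\chi v_\varepsilon\in\mathrm H^1_0(\Omega)$, and $(1-\chi)v_\varepsilon$
vanishes near $\cD$. So $v_\varepsilon\in X$, and $v\in X$.
\end{proof}

\subsection{Variational solutions}

\begin{theorem}\label{T3}
Assume \eqref{G}, \eqref{S1} and \eqref{S2}. Let $u\in\HD$ and
$h\in\mathrm L^2(\GN)$ satisfy $\Delta u\in\mathrm L^2(\Omega)$ and \eqref{V}.
Then
$$2\int_\Omega\Delta u\;(\m\cdot\nabla u)\,d\x
\le d(n-2)\|\nabla u\|_2^2+\int_{\GN}|\m|^2h^2\,d\sigma_m .$$
\end{theorem}

\begin{proof}
With $u$ and $h$ fixed, define a continuous function on $\HD$ by
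$$Q(v)=d(n-2)\|\nabla v\|_2^2-2\int_\Omega\Delta u\;(\m\cdot\nabla v)\,d\x
+\int_{\GN}|\m|^2h^2\,d\sigma_m .$$
We must show that $Q(u)\ge0$.

For $w\in\mathcal C_c^\infty(\R^n\setminus\Sigma)$ and $0\le s\le s_0$, put
$$w_s=w\circ\phi_{-s},\qquad y(s)=\|\nabla(w_s-u)\|_2^2 .$$
The function $w_s$ is smooth in $(s,\x)$, and
$\partial_sw_s=-\m\cdot\nabla w_s$. It vanishes near $\cD$, because
$\phi_{-s}(\cD)\subset\Sigma$. We may therefore apply \eqref{RR} to $w_s$, and
\eqref{V} to $v=\m\cdot\nabla w_s$:
\begin{align*}
\dot y(s)&=-2\int_\Omega\nabla w_s\cdot\nabla(\m\cdot\nabla w_s)\,d\x
+2\int_\Omega\nabla u\cdot\nabla(\m\cdot\nabla w_s)\,d\x\\
&=d(n-2)\|\nabla w_s\|_2^2-2\int_\Omega\Delta u\;(\m\cdot\nabla w_s)\,d\x\\
&\qquad-\int_{\GN}\bigl(|\nabla w_s|^2+2h\,\m\cdot\nabla w_s\bigr)\,d\sigma_m\\
&=Q(w_s)-\int_{\GN}|\nabla w_s+h\,\m|^2\,d\sigma_m\;\le\;Q(w_s).
\end{align*}
The last step uses $\m\cdot\bn\ge0$ on $\GN$.

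Suppose that $Q(u)<0$. There are $\eta,\kappa>0$ such that $Q(v)\le-\eta$
whenever $\|\nabla(v-u)\|_2^2\le\kappa$. By Lemma~\ref{L2}, choose $w$ with
$y(0)<\min\{\kappa,\eta s_0\}$. As long as $y\le\kappa$ we have
$\dot y\le-\eta$, so $y$ never reaches $\kappa$. Consequently
$y(s_0)\le y(0)-\eta s_0<0$, which is impossible.
\end{proof}

\section{Proof of exponential and rational stabilization}

Since $\mathcal D$ is dense and the semigroup is contractive, it is enough to
treat strong solutions. For such a solution we set, as in \cite{KZ,CLO},
$$Mu=2\,\m\cdot\nabla u+d(n-1)u,\qquad \Psi(t)=\int_\Omega u'\,Mu\,d\x .$$
The functions $E$ and $\Psi$ are Lipschitz. Relations involving their
derivatives are meant almost everywhere.

\begin{lemma}\label{L3}
Under \eqref{G}--\eqref{F}, there are $C_1,C_2>0$, depending only on
$n,R,P,K$, such that
$$|\Psi|\le C_1E,\qquad \Psi'\le-d\,E+C_2\int_{\GN}|u'|^2\,d\sigma_m .$$
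\end{lemma}

\begin{proof}
By \eqref{P}, the first bound holds with $C_1=2R+(n-1)P$. Next,
$\Psi'=\int_\Omega(u'Mu'+\Delta u\,Mu)\,d\x$. Since $u'\in\HD$, Green's
formula gives
$$\int_\Omega u'Mu'\,d\x=-d\,\|u'\|_2^2+\int_{\GN}|u'|^2\,d\sigma_m .$$
Theorem~\ref{T3} with $h=g(u')$, together with \eqref{V} for $v=u$, gives
$$\int_\Omega\Delta u\,Mu\,d\x\le-d\,\|\nabla u\|_2^2
+\int_{\GN}\bigl(R^2h^2-d(n-1)\,hu\bigr)\,d\sigma_m .$$
By \eqref{P}, Young's inequality and $d\le1$,
$$d(n-1)\int_{\GN}|hu|\,d\sigma_m\le\frac d2\,\|\nabla u\|_2^2
+\frac{(n-1)^2P^2R}{2}\int_{\GN}h^2\,d\sigma_m .$$
We add these relations and use $|h|\le K|u'|$. The second bound follows with
$C_2=1+K^2\bigl(R^2+\frac12(n-1)^2P^2R\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
The energy is non-increasing, so we may work on the interval where $E>0$. Let
$\alpha=(p-1)/2$. For $0<\delta\le1$, separating the cases $|r|\le\delta$ and
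$|r|>\delta$ in \eqref{F} shows that
$$r^2\le\delta^2+k^{-1}\delta^{-2\alpha}\,r\,g(r)\qquad\text{for all }r\in\R .$$
With $C_3=C_2R\,\mathcal H^{n-1}(\partial\Omega)$, Lemma~\ref{L3} and
\eqref{E} thus give
$$\Psi'\le-d\,E+C_3\delta^2-C_2k^{-1}\delta^{-2\alpha}E' .$$
Put $B=E(0)+2C_3$. At each time take $\delta^2=d\,E/B\le1$, and set
$\theta=\delta^{2\alpha}\le1$. Then
$$\theta\,\Psi'\le-\frac d2\,\theta E-\frac{C_2}{k}\,E',\qquad
\theta'\,\Psi=\alpha\,\theta\,\frac{E'}{E}\,\Psi\le-\alpha C_1E' .$$
Let $\Lambda=(3+\alpha)C_1+C_2/k$ and $\mathcal L=E+\theta\Psi/\Lambda$. We
obtain $\frac23E\le\mathcal L\le\frac43E$ and
$$\mathcal L'\le-\frac{d}{2\Lambda}\,\theta E\le-c\,\mathcal L^{1+\alpha},
\qquad\text{where }c=\frac{(3d/4)^{1+\alpha}}{2\Lambda B^\alpha}.$$
If $p=1$, then $E(t)\le2E(0)e^{-ct}$, which proves Theorem~\ref{T1} with
$C=8\Lambda/3$. If $p>1$, then $(\mathcal L^{-\alpha})'\ge\alpha c$, whence
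$E(t)\le\frac32(\alpha ct)^{-1/\alpha}$. This proves Theorem~\ref{T2}. The
time $s_0$ of Lemma~\ref{L1} enters none of the constants.
\end{proof}

\section{Examples and complements}

\subsection{Plane polygons}\label{poly}

By a curvilinear polygon we mean a plane Lipschitz domain bounded by finitely
many $\mathcal C^2$ arcs. Cusps, for which the singular functions of
\cite{CLO} are not defined, are thus excluded.

\begin{proposition}
Let $\Omega$ be a curvilinear polygon. Suppose that $\Gamma$ is finite, that
each of its points separates an arc of $\GD$ from an arc of $\GN$, and that
\eqref{S1} holds away from the vertices. Suppose also that at each point of
$\Gamma$ the interior angle is at most $\pi$, with $\m\cdot\bt\le0$ if it
equals $\pi$. Then Theorems \ref{T1}, \ref{T2} and \ref{T3} hold with these
assumptions in place of \eqref{G}--\eqref{S2}.
\end{proposition}

\begin{proof}
Outside Lemmas \ref{L1} and \ref{L2}, we used only that $\Omega$ is Lipschitz.
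So we need only revisit these lemmas at a vertex $\ba\in\cD$. If the angle is
$\pi$, the boundary is $\mathcal C^{1,1}$ near $\ba$ and nothing changes.

Let $\ba\in\Gamma$ have an angle less than $\pi$. Choose $\mathcal C^2$
coordinates with $\Omega\cap W=\{\rho<0,\ z>0\}$ and
$\cD\cap W=\{\rho=0,\ z\ge0\}$. On the Neumann side, $\nabla z$ is a negative
multiple of $\bn$. Hence $\m\cdot\nabla z\le0$ there, and at $\ba$ by
continuity. This gives \eqref{Lip}, and the proof of Lemma~\ref{L1} applies.
In Lemma~\ref{L2}, extend $v$ by zero to $\{\rho>0,\ z>0\}$ and approximate it
by $v(z,\rho+\varepsilon)$, which vanishes near $\cD$.

Finally, let $\ba\notin\Gamma$ be a corner. Lemma~\ref{L2} needs no change.
There are $\mathcal C^2$ coordinates $(\rho_1,\rho_2)$ with
$\Omega\cap W=\{\rho<0\}$, where $\rho$ is either $\max\{\rho_1,\rho_2\}$ or
$\min\{\rho_1,\rho_2\}$. Where $\rho=\rho_i$, the point
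$(\rho_1-\rho,\rho_2-\rho)$ lies on the $i$-th side, so
$\m\cdot\nabla\rho_i\le L|\rho|$ near $\ba$. Thus $\dot\rho\ge-L|\rho|$ almost
everywhere along the arcs, and the proof of Lemma~\ref{L1} applies with
$z\equiv1$.
\end{proof}

\subsection{An annulus}\label{ann}

Let $p>1$. We show that a bound $E(t)\le Ct^{-2/(p-1)}$ for $t>T/d$ cannot
hold with $T$ independent of $d$ and of the data, and $C$ independent of $d$.

Take $\Omega=\{1<|\x|<2\}\subset\R^2$, $\x_0=0$ and $A=\sqrt{1-d^2}\,J$, where
$J$ is the rotation by $\pi/2$. Let $\GD$ be the inner circle and $\GN$ the
outer one, on which $\m\cdot\bn=2d$. Let $g(r)=r\min\{1,|r|^{p-1}\}$.
Conditions \eqref{G}--\eqref{F} hold for every $d\in(0,1]$.

Fix $\varphi\in\mathcal C_c^\infty(\Omega)$ with $\|\varphi\|_2^2=2$. The data
$(0,\varepsilon\varphi)$ belong to $\mathcal D$, so $E(0)=\varepsilon^2$ and
$\|\nabla u'(t)\|_2\le\varepsilon\|\nabla\varphi\|_2$. In the plane, the trace
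maps $\mathrm H^1(\Omega)$ continuously into
$\mathrm L^{p+1}(\partial\Omega)$. Therefore
$$-E'\le2d\int_{\GN}|u'|^{p+1}\,d\sigma\le c_0\,d\,\varepsilon^{p+1},$$
with $c_0$ independent of $d$ and $\varepsilon$. Given $T>0$, fix
$\varepsilon>0$ with $4c_0T\varepsilon^{p-1}\le1$. Then
$E(2T/d)\ge\varepsilon^2/2$ for every $d$, whereas $(2T/d)^{-2/(p-1)}$ tends
to $0$ with $d$.

\end{document}
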